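# Multivariate variance stabilisation of the maximum likelihood estimator forces independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-parameter exponential family, the delta method always supplies a transformation of the maximum likelihood estimator (MLE) whose limiting normal distribution is free of the parameter. We determine when this is possible for a $d$-dimensional parameter. On a finite sample space, it is possible if and only if a linear change of coordinates makes the components of the sufficient statistic independent. More generally, we show that the holonomy group of the Fisher information is a product of full rotation groups, one for each independent block of the model. The same criterion for stabilisation holds for all two-parameter families with light tails, and in every dimension for large classes of count and positive data. Poisson regression shows that the tail condition is nearly optimal.

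## 1 Introduction

The normal approximation of the MLE has a covariance matrix that depends on the unknown parameter. For a scalar parameter, a variance-stabilising transformation removes this dependence. The square root for Poisson data and the arcsine for binomial data are the standard examples (Curtiss, 1943). In this paper we ask which multiparameter models admit such a transformation.

Our starting point is the work of Anastasiou and Gaunt (2016). They bounded the error in the normal approximation of an MLE by passing to a transformation of it that is a sample mean. Bounds in stronger distances have since been obtained by Anastasiou and Gaunt (2021), Shao and Zhang (2022) and Cai, Yang and Zhang (2026). All of these results standardise by a matrix evaluated at the true parameter. We determine when a different choice of transformation makes that unnecessary.

The existence problem was posed by Holland (1973), who reduced the two-dimensional case to a differential equation and showed that the trinomial distribution has no stabilising transformation. In any dimension, one exists locally if and only if the Fisher information is a flat Riemannian metric; see Kass (1984) and Amari (1985). This criterion is a nonlinear system of partial differential equations. It can be tested on a given model, but it does not say which models solve it. Independent one-parameter models do, and we prove under broad conditions that there are no others. We know of no earlier classification, even for finite sample spaces in dimension two.

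We now describe the setting. Let $X_1,\dots,X_n$ be i.i.d. with density or mass function
$$f(x|\theta)=\exp\{\theta\cdot g(x)-\psi(\theta)\},\qquad \theta\in\Theta\subset\mathbb R^d, \tag{1.1}$$
with respect to a fixed measure. Here $\Theta$ is the interior of the natural parameter space, assumed nonempty, and $T=g(X_1)$ is not concentrated on an affine hyperplane. The Fisher information $I(\theta)=\nabla^2\psi(\theta)$ is then positive definite and real analytic. The MLE satisfies
$$\nabla\psi(\hat\theta_n)=\frac1n\sum_{i=1}^n g(X_i),$$
which is the structure assumed by Anastasiou and Gaunt (2016). For $d=1$, Pinelis (2016, Appendix A) showed under regularity conditions that this structure occurs only in exponential families.

By a *transformation* we mean a $C^3$ map $q$, with invertible Jacobian, from a nonempty connected open subset of $\Theta$ to $\mathbb R^d$. Any smooth reparametrisation of (1.1) can be absorbed into $q$. The multivariate delta method gives
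$$\sqrt n\,\big(q(\hat\theta_n)-q(\theta)\big)\xrightarrow{\ \mathrm d\ }\mathrm N_d(0,K(\theta)),\qquad K(\theta)=[\nabla q(\theta)][I(\theta)]^{-1}[\nabla q(\theta)]^\intercal. \tag{1.2}$$
We call $q$ *stabilising* if $K$ is constant. We call it *separating* if $q=(q',q'')$, with both parts nonempty, and
$$K=\operatorname{diag}\big(K'(q'),K''(q'')\big).$$
For $d\ge2$, a stabilising transformation becomes separating after a linear map.

We say that $T$ *splits* if $LT=(T',T'')$ for an invertible matrix $L$, with $T'$ and $T''$ nonempty and independent. This happens exactly when $\psi$ is a sum of functions of two complementary sets of linear coordinates, so it does not depend on $\theta$. Repeated splitting produces independent *blocks*, of dimensions $d_1,\dots,d_m$, none of which splits.

Section 2 contains the general results and their proofs. In Section 3 we apply them to contingency tables, Ising models and regression.

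## 2 The general result

We work under any one of the following conditions.

- **(R.C.1)** $T$ takes finitely many values.
- **(R.C.2)** $d=2$, and $\mathbb E_\theta\exp(|T|^{1+\delta})<\infty$ for some $\theta\in\Theta$ and $\delta>0$.
- **(R.C.3)** $T$ takes values in $\{0,1,2,\dots\}^d$, and the origin and the $d$ unit vectors have positive probability.
- **(R.C.4)** $T$ takes values in $[0,\infty)^d$. Near the origin it has a density that is asymptotic to $c\prod_jx_j^{\alpha_j-1}$ as $x\to0$, where $c,\alpha_1,\dots,\alpha_d>0$.

Our main result is as follows.

**Theorem 2.1.** *Assume one of (R.C.1)–(R.C.4). A stabilising transformation exists, on some open set, if and only if $LT$ has independent components for some invertible matrix $L$.*

*In that case $\psi(\theta)=\sum_j\psi_j(\theta_j)$ in suitable linear coordinates, and the stabilising transformations are the invertible affine images of*
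$$q_j(\theta)=\int^{\theta_j}\sqrt{\psi_j''(s)}\,\mathrm ds,\qquad j=1,\dots,d. \tag{2.1}$$

On a finite sample space we prove more. Recall that the holonomy group of a Riemannian metric consists of the linear maps of a tangent space obtained by parallel transport around loops.

**Theorem 2.2.** *Assume (R.C.1), and let the blocks of $T$ have dimensions $d_1,\dots,d_m$. The holonomy group of the metric $I(\theta)$ is*
$$\mathrm{SO}(d_1)\times\dots\times\mathrm{SO}(d_m),$$
*acting block by block. In particular, a separating transformation exists, on some open set, if and only if $T$ splits.*

**Remark 2.3.**

1. A separating transformation is defined through a limiting distribution, on an arbitrarily small set of parameters. Theorem 2.2 deduces from it an exact factorisation of the law of the sufficient statistic, for every sample size and every parameter. No assumption is made on the positions or probabilities of the values of $T$.

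2. Hougaard (1982) and Kass (1984) placed the natural, mean-value and stabilising parametrisations in a single family indexed by a real number $\alpha$. They correspond to $\alpha=1,-1,0$. The curvature that obstructs an $\alpha$-affine parametrisation is $1-\alpha^2$ times the curvature at $\alpha=0$ (Amari, 1985). Under our conditions, therefore, no member of the family with $\alpha\ne\pm1$ exists unless $LT$ has independent components for some invertible $L$.

3. Li, Sun, Tao and Jiu (2014) computed the holonomy group of the multivariate normal family and listed possible groups for exponential families. In statistical mechanics, Ruppeiner (1995) interprets the curvature of the information metric as a measure of interaction. For finite systems, Theorem 2.2 identifies the group and shows that flatness is equivalent to independence.

4. Some condition on $T$ is needed; see Remark 3.2. We expect Theorem 2.1 to hold under the moment assumption of (R.C.2) in every dimension, but we have not proved this for $d\ge3$.

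The proofs examine $\psi$ far from the set on which the transformation is given, which analyticity allows. Under (R.C.1) we expand the curvature near a facet of the convex hull of the values of $T$. The coefficients of the expansion satisfy linear equations, and positivity of the probabilities excludes the nonconstant solutions. Under (R.C.2) we study the complex zeros of $e^\psi$. Under (R.C.3) and (R.C.4) we follow a flow that preserves correlations.

We first establish three lemmas. Write $G=I(\theta)$, let subscripts denote directional derivatives, and put
$$A_u=G^{-1}\partial_uG,\qquad \langle uv|wx\rangle=(\nabla\psi_{uv})^\intercal G^{-1}\nabla\psi_{wx}.$$
The first lemma is standard; see, for example, Totaro (2004).

**Lemma 2.4.** *The Levi-Civita connection of $G$ is $D_u=\partial_u+\frac12A_u$, and its curvature is $R(u,v)=-\frac14[A_u,A_v]$. Moreover,*
$$G([A_u,A_v]w,x)=\langle ux|vw\rangle-\langle uw|vx\rangle. \tag{2.2}$$
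*If a stabilising transformation exists, then the matrices $A_u$ commute at every point of $\Theta$.*

*Proof.* The Christoffel symbols of the first kind are $\frac12\psi_{ijk}$, and $\partial_uA_v-\partial_vA_u=-[A_u,A_v]$. This gives the formulas for $D$ and $R$. Each $A_u$ is self-adjoint for $G$, which gives (2.2).

In the coordinates $q$, the metric has matrix $K^{-1}$. If this is constant, then $R=0$ on an open set, and hence on $\Theta$ by analyticity. $\square$

We use the following facts about holonomy (Kobayashi and Nomizu, 1963, Chapters II and IV).

- The Lie algebra $\mathfrak h(\theta)$ of the holonomy group contains the curvature operators at $\theta$. Parallel transport carries these algebras onto one another.
- On a simply connected manifold the group is connected, and it is trivial if the metric is flat.
- The group of a Riemannian product is the product of the groups.
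- For a real analytic metric, restricting to a connected open subset does not change the Lie algebra.

For the next lemma, assume (R.C.1) and $d\ge2$, so that $\Theta=\mathbb R^d$. Choose a facet of the convex hull of the values of $T$. After an affine change we may write $T=(T_0,T')$ and $\theta=(t,y)$, where $T_0\ge0$, the facet lies in $\{T_0=0\}$, and the least positive value of $T_0$ is $1$. With $\rho=e^t$,
$$e^{\psi(t,y)}=\sum_{s\ge0}\rho^s\tau_s(y),$$
where $s$ runs over the values of $T_0$ and each $\tau_s$ is positive.

The function $b=\log\tau_0$ defines a family of the form (1.1) in dimension $d-1$, which we call the *facet family*. Its information $B=\nabla^2b$ is positive definite. Expanding the logarithm gives
$$\psi(t,y)=b(y)+\sum_{\lambda\in\Lambda}\rho^\lambda\varphi^{(\lambda)}(y). \tag{2.3}$$
Here $\Lambda\subset[1,\infty)$ is the locally finite additive semigroup generated by the positive values of $T_0$. For $y$ in a compact set and $t$ sufficiently negative, the series converges and may be differentiated term by term.

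We have $\varphi^{(1)}=\tau_1/\tau_0>0$. Replacing $T'$ by $T'-\ell T_0$ for a suitable vector $\ell$, we arrange that
$$\nabla\varphi^{(1)}(0)=0. \tag{2.4}$$

Let $\nu=\psi_{tt}^{-1/2}\partial_t$. We express operators in the frame $(\nu,\partial_{y_1},\dots,\partial_{y_{d-1}})$, whose Gram matrix tends to $1\oplus B(y)$ as $t\to-\infty$. For $x\in\mathbb R^{d-1}$, let $\nu\wedge x$ be the operator that sends $\nu$ to $-x$ and $v\in\mathbb R^{d-1}$ to $B(x,v)\nu$.

**Lemma 2.5.** *(a) As $t\to-\infty$, the algebra $\mathfrak h(t,y)$ converges to an isometrically conjugate algebra $\mathfrak h_0(y)$. Let $E(y)$ be the $B$-orthogonal complement of $\{x:\nu\wedge x\in\mathfrak h_0(y)\}$. Then $E$ is invariant under parallel transport for $B$.*

*(b) Suppose that $y=(y',z)$, where $y'$ may be absent, and that $b$ is a function of $y'$ plus a function of $z$. Let $\lambda\in\Lambda$, and suppose that $\varphi^{(\mu)}$ does not depend on $z$ for any $\mu<\lambda$. Then $\varphi=\varphi^{(\lambda)}$ satisfies*
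$$N(u,w):=\varphi_{uw}+(\lambda-1)(\nabla b_{uw})^\intercal B^{-1}\nabla\varphi-\lambda\varphi_u\,(\log\varphi^{(1)})_w=0 \tag{2.5}$$
*for every $z$-direction $u$ and every $w\in E(y)$.*

*Proof.* All estimates are locally uniform in $y$.

(a) We have $\psi_{tt}\sim\rho\varphi^{(1)}$, and every derivative of $\psi$ involving $t$ is $O(\rho)$. For $y$-directions $u,v,w$, it follows that
$$G(D_uv,w)=\tfrac12b_{uvw}+O(\rho),\qquad G(D_tv,w)=O(\rho).$$
Also $G(D_uv,\nu)$, $G(D_tv,\nu)$, and $G(\nu,v)$ together with its derivatives, are $O(\sqrt\rho)$. Since $\nu$ has unit length and $D$ preserves $G$, the components of $D_u\nu$ and $D_t\nu$ are $O(\sqrt\rho)$ as well.

The connection matrix in the $t$-direction is therefore $O(e^{t/2})$, which is integrable at $-\infty$. So parallel transport in this direction converges to an isometry, and this gives $\mathfrak h_0(y)$. In the $y$-directions, the connection converges to that of $B$, extended by keeping $\nu$ parallel. The limiting connection preserves $\mathfrak h_0$, and hence $E$.

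(b) Put $m=\nabla_y\psi_t/\psi_{tt}$ and $S=\nabla_y^2\psi-\psi_{tt}mm^\intercal$. For a covector $\xi=(\xi_0,\xi_y)$, let $\tilde\xi=\xi_y-\xi_0m$. Block inversion gives
$$\xi^\intercal G^{-1}\eta=\frac{\xi_0\eta_0}{\psi_{tt}}+\tilde\xi^\intercal S^{-1}\tilde\eta. \tag{2.6}$$
Here $m=O(1)$, and its $z$-components are $O(\rho^{\lambda-1})$. Consequently $S\to B$, and the $(y',z)$ blocks of $S$ and $S^{-1}$ are $O(\rho^\lambda)$.

Let $u$ be a $z$-direction, let $v$ be any $y$-direction, and take $\eta=\nabla\psi_{uv}$. Then
$$\eta_0=\lambda\rho^\lambda\varphi_{uv}+o(\rho^\lambda),\qquad\tilde\eta=\nabla b_{uv}+O(\rho^\lambda).$$
The vector $\nabla b_{uv}$ has only $z$-components. Hence $S^{-1}\tilde\eta$ tends to $B^{-1}\nabla b_{uv}$, and its $y'$-components are $O(\rho^\lambda)$.

For $\xi=\nabla\psi_{tt}$ we have $\xi_0/\psi_{tt}\to1$ and $\tilde\xi=O(\rho)$. The $z$-components of $\tilde\xi$ are $(\lambda^2-\lambda)\rho^\lambda\nabla_z\varphi+o(\rho^\lambda)$. Thus (2.6) yields
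$$\langle tt|uv\rangle=\lambda\rho^\lambda\big\{\varphi_{uv}+(\lambda-1)(\nabla b_{uv})^\intercal B^{-1}\nabla\varphi\big\}+o(\rho^\lambda).$$
For $\xi=\nabla\psi_{tw}$, with $w$ any $y$-direction, $\xi_0$ and $\tilde\xi$ are $O(\rho)$ and the $z$-components of $\tilde\xi$ are $O(\rho^\lambda)$. Thus
$$\langle tw|uv\rangle=O(\rho^\lambda).$$
Finally, $\nabla\psi_{tv}=O(\rho)$ and $\nabla\psi_{tu}=O(\rho^\lambda)$, so only the first term of (2.6) contributes to
$$\langle tv|tu\rangle=\lambda^2\rho^\lambda\varphi_u\,(\log\varphi^{(1)})_v+o(\rho^\lambda).$$

Substituting these estimates in (2.2), we obtain
$$\rho^{1/2-\lambda}G([A_t,A_u]v,\nu)\to\frac{\lambda N(u,v)}{\sqrt{\varphi^{(1)}}},\qquad \rho^{1/2-\lambda}G([A_t,A_u]v,w)\to0.$$
The operators $\rho^{1/2-\lambda}[A_t,A_u]$ are skew-adjoint and belong to $\mathfrak h(t,y)$. They therefore converge to an element $\nu\wedge x$ of $\mathfrak h_0(y)$, where $B(x,\cdot)$ is a positive multiple of $N(u,\cdot)$. Since $x$ is orthogonal to $E(y)$, we obtain (2.5). $\square$

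The last lemma solves these equations. In it, $b$ is the cumulant function of a family on $\mathbb R^p$ satisfying (R.C.1), written as a sum over its blocks, and $B=\nabla^2b$. For a one-dimensional block with coordinate $z_j$, put
$$V_j=\partial_j^2b,\qquad Y_j=V_j^{-1/2}\partial_j.$$
The function $V_j$ depends only on $z_j$. It is positive and analytic, and tends to zero at $\pm\infty$. The vector fields $Y_j$ commute.

**Lemma 2.6.** *Let $E(z)\subset\mathbb R^p$ be subspaces that contain every block of dimension at least two. Suppose that they also contain a field $W=\sum_jw_jY_j$, summed over the one-dimensional blocks, with all $w_j$ nonzero constants. Let $k\ge0$, and let $\varphi$ be a smooth function on $\mathbb R^p$ such that*
$$\varphi_{uw}+k(\nabla b_{uw})^\intercal B^{-1}\nabla\varphi=0\qquad\text{for all }u\in\mathbb R^p,\ w\in E(z). \tag{2.7}$$
*If $k=0$, then $\varphi$ is affine. If $k>0$ and $\varphi$ is bounded below, then $\varphi$ is constant.*

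*Proof.* **Step 1: Blocks of dimension at least two.** If $k=0$, then (2.7) says that $\varphi_w$ is constant for every direction $w$ in such a block.

Let $k>0$. Fix the variables outside one such block, of dimension $r$, and for this step let $B$ denote the information of that block. Take the trace of (2.7) against $B^{-1}$. The rows of the cofactor matrix of a Hessian have zero divergence, so the result can be written as
$$\operatorname{div}(a\nabla\varphi)=0,\qquad a=(\det B)^k\operatorname{cof}B.$$

The matrix $\operatorname{cof}B$ is bounded. By the Cauchy–Binet formula, $\det B$ is a positive linear combination of products of the probabilities of $r+1$ affinely independent values of the statistic. Among any such values there are two, $s$ and $s'$, with $(s'-s)\cdot z\ge c|z|$. The probability of $s$ is then at most $Ce^{-c|z|}$. Hence $a$ is integrable on $\mathbb R^r$.

Add a constant so that $\varphi\ge1$. Let $\chi$ be compactly supported, equal to $1$ on the ball of radius $R$, with $|\nabla\chi|\le1/R$. Testing the equation against $\chi^2/\varphi$ and using the Cauchy–Schwarz inequality gives
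$$\int\chi^2\,a(\nabla\log\varphi,\nabla\log\varphi)\le4\int a(\nabla\chi,\nabla\chi)\le \frac{C}{R^2}.$$
Letting $R\to\infty$ shows that $\varphi$ does not depend on this block.

**Step 2: One-dimensional blocks.** Put $\xi_i=V_i^k\partial_i\varphi$. With $u=\partial_i$ and $w=W$, equation (2.7) reads $W\xi_i=0$. For $i\ne j$, the field $W$ therefore annihilates both
$$Y_j\xi_i=V_i^kV_j^{-1/2}\partial_i\partial_j\varphi\qquad\text{and}\qquad Y_i\xi_j=V_j^kV_i^{-1/2}\partial_i\partial_j\varphi.$$
If $\partial_i\partial_j\varphi\ne0$ on an open set, then $W$ annihilates $V_i/V_j$ there. That is,
$$w_iY_i\log V_i=w_jY_j\log V_j.$$
The two sides depend on different variables, so each is constant, and by analyticity constant on $\mathbb R$. The constant is zero because $V_i$ attains a maximum. This would make $V_i$ constant, which is false.

Thus $\partial_i\partial_j\varphi=0$ for $i\ne j$, and $W\xi_i=0$ now gives $\partial_i\xi_i=0$. If $k=0$, we have shown that all second derivatives of $\varphi$ vanish. If $k>0$, then $\partial_i\varphi=\xi_iV_i^{-k}$, with $\xi_i$ constant along each line in the $i$th direction. Since $V_i$ is bounded, $\varphi$ is unbounded below on that line unless $\xi_i=0$. $\square$

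*Proof of Theorem 2.2.* We use induction on $d$, the case $d=1$ being trivial. The information of independent blocks is a Riemannian product. It therefore suffices to suppose that $T$ does not split, and to show that the holonomy algebra is $\mathfrak{so}(d)$.

Choose a facet and let $E$ be as in Lemma 2.5. If $E=\{0\}$, then $\mathfrak h_0$ contains every $\nu\wedge x$. These operators generate $\mathfrak{so}(d)$, as required. We suppose that $E\ne\{0\}$ and show that $T$ splits.

**Step 1: The form of $E$.** By induction, the holonomy group of the facet family is the product of the rotation groups of its blocks. Blocks of dimension at least two carry irreducible, nontrivial and pairwise inequivalent representations. Since $E$ is parallel, it is the sum of some of these blocks and of a space of constant linear combinations of the fields $Y_j$.

Write $y=(y',z)$, where $z$ collects the blocks that are not orthogonal to $E$. Then $z$ is nonempty, and $E$ consists of $z$-directions and does not depend on $y'$. A generic constant combination of the $Y_j$ in $E$ has a nonzero coefficient for every one-dimensional block of $z$. So Lemma 2.6 applies in the variables $z$.

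Moreover, the spaces $E(z)$ together span all $z$-directions, because the $V_j^{-1/2}$ are nonconstant functions of different variables.

**Step 2: The first coefficient.** Apply Lemma 2.5(b) with $\lambda=1$ and with all of $y$ in the role of $z$. It gives
$$(\log\varphi^{(1)})_{uw}=0\qquad\text{for all }u\in\mathbb R^{d-1},\ w\in E.$$
By Lemma 2.6 with $k=0$, the function $\log\varphi^{(1)}$ is affine in $z$, with some slope $\ell(y')$. Taking $u$ to be a $y'$-direction shows that $\partial_u\ell$ annihilates every $E(z)$. Thus $\ell$ is constant, and it vanishes by (2.4). So $\varphi^{(1)}$ does not depend on $z$.

**Step 3: The remaining coefficients.** Let $\lambda>1$, and suppose that $\varphi^{(\mu)}$ does not depend on $z$ for any $\mu<\lambda$. Exponentiating (2.3) and comparing coefficients of $\rho^\lambda$ gives
$$\varphi^{(\lambda)}+\big(\text{a polynomial in the }\varphi^{(\mu)},\ \mu<\lambda\big)=\frac{\tau_\lambda}{\tau_0}\ge0,$$
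where $\tau_\lambda=0$ if $\lambda$ is not a value of $T_0$. Hence $\varphi^{(\lambda)}(y',\cdot)$ is bounded below for each $y'$.

By Step 2, the last term of (2.5) vanishes. So $\varphi^{(\lambda)}(y',\cdot)$ satisfies (2.7) with $k=\lambda-1>0$, and it is constant by Lemma 2.6.

By induction along $\Lambda$, no coefficient in (2.3) depends on $z$. The mixed derivatives of $\psi$ between $z$ and $(t,y')$ therefore vanish on an open set, and hence everywhere. So $T$ splits, a contradiction. This identifies the holonomy group.

**Step 4: Separating transformations.** If $T$ splits, a linear transformation is separating. Conversely, a separating transformation makes the metric a Riemannian product near some point. The holonomy algebra of that neighbourhood has a proper nonzero invariant subspace, so it is not $\mathfrak{so}(d)$. By analyticity it equals the full holonomy algebra. Hence $m\ge2$. $\square$

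*Proof of Theorem 2.1.* If the components are independent, then (2.1) is stabilising by (1.2). Two stabilising transformations differ locally by an isometry between constant metrics, and such an isometry is affine.

It remains to prove necessity. By Lemma 2.4, we may assume that the matrices $A_u$ commute throughout $\Theta$. Under (R.C.1) the holonomy group is then trivial, and Theorem 2.2 gives $d_1=\dots=d_m=1$.**The case (R.C.2).** By Young's inequality, $\tau=e^\psi$ extends to an entire function of finite order on $\mathbb C^2$. It is positive on $\mathbb R^2$. The matrix $G=\nabla^2\log\tau$ is meromorphic, and (2.2) gives
$$\Delta:=\det\begin{pmatrix}\psi_{11}&\psi_{12}&\psi_{22}\\ \psi_{111}&\psi_{112}&\psi_{122}\\ \psi_{112}&\psi_{122}&\psi_{222}\end{pmatrix}=\det G\,\big(\langle11|22\rangle-\langle12|12\rangle\big)=0. \tag{2.8}$$
This identity extends to $\mathbb C^2$. It says that $G$, $\partial_1G$ and $\partial_2G$ are linearly dependent. Equivalently, the map $\theta\mapsto[G(\theta)]$, into the projective plane of symmetric matrices, has rank at most one.

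**Step 1: The zeros of $\tau$ lie on lines.** Near a regular point of the zero set, write $\tau=F^m$ with $\nabla F\ne0$. Choose complex affine coordinates $(x,y)$ centred at that point, with $\nabla F(0)=(1,0)$, and put $c=F_{yy}(0)$. Along $y=0$, as $x\to0$, the matrix in (2.8) is $m$ times
$$\begin{pmatrix}-x^{-2}+O(x^{-1})&O(x^{-1})&cx^{-1}+O(1)\\ 2x^{-3}+O(x^{-2})&O(x^{-2})&-cx^{-2}+O(x^{-1})\\ O(x^{-2})&-cx^{-2}+O(x^{-1})&O(x^{-1})\end{pmatrix}.$$
Thus $\Delta=-m^3c^2x^{-6}+O(x^{-5})$, and $c=0$. The zero set has no curvature at any regular point, so it is a locally finite union of complex lines $\{a\cdot\theta=\zeta\}$.

None of these lines meets $\mathbb R^2$. If $a$ were not a multiple of a real vector, then $\theta\mapsto a\cdot\theta$ would map $\mathbb R^2$ onto $\mathbb C$. We may therefore take $a$ real, and then $\zeta\notin\mathbb R$.

**Step 2: Every intersection point lies on a line of every direction that occurs.** Suppose that at least two of the lines pass through $\theta_*$. Let $a_1,\dots,a_r$ be the normals of all the lines through $\theta_*$, and let $m_1,\dots,m_r$ be their multiplicities. As $\varepsilon\to0$,
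$$-\varepsilon^2G(\theta_*+\varepsilon h)\to M(h):=\sum_{j=1}^r\frac{m_ja_ja_j^\intercal}{(a_j\cdot h)^2}.$$
Where all $a_j\cdot h\ne0$, the left side extends holomorphically to $\varepsilon=0$. The map $[h]\mapsto[M(h)]$ extends to the projective line, taking the value $[a_ja_j^\intercal]$ where $a_j\cdot h=0$. It is nonconstant, so its image is an irreducible algebraic curve $\mathcal C$.

The map $(\varepsilon,h)\mapsto[\varepsilon^2G(\theta_*+\varepsilon h)]$ has rank at most one, and its restriction to $\varepsilon=0$ has rank one at a generic point. By the constant rank theorem, its values near such a point lie in $\mathcal C$. The polynomial defining $\mathcal C$ therefore vanishes identically on $G$. It follows that every intersection point produces the same curve $\mathcal C$.

We claim that the only points of $\mathcal C$ of the form $[aa^\intercal]$, with $a$ real, are the $[a_ja_j^\intercal]$. Suppose that all $a_j\cdot h\ne0$. Then $M(h)\ne0$, since $h^\intercal M(h)h=\sum_jm_j$. If $[M(h)]=[aa^\intercal]$, choose a real $u\ne0$ orthogonal to $a$. Then
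$$0=u^\intercal M(h)h=\sum_jm_j\frac{a_j\cdot u}{a_j\cdot h}. \tag{2.9}$$
For real $h$ the matrix $M(h)$ is positive definite, so $h$ is not a multiple of a real vector. We may thus scale it to $h=u'+\zeta u$, with $u'$ real and $\zeta\notin\mathbb R$. The right side of (2.9) becomes a nonempty sum of terms $m_j/(\zeta+r_j)$ with $r_j$ real. Its imaginary part is nonzero, which proves the claim.

The directions of the lines through an intersection point are therefore determined by $\mathcal C$. If two directions occur, every line contains an intersection point, and the assertion of this step follows.

**Step 3: At most two directions occur.** Otherwise, choose real linear coordinates in which three of the families of lines are
$$\{x\in Z_1\},\qquad\{y\in Z_2\},\qquad\{x+y\in Z_3\}.$$
Each $Z_j\subset\mathbb C\setminus\mathbb R$ is nonempty, discrete and invariant under conjugation. By Step 2,
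$$Z_1+\zeta_2=Z_3=\zeta_1+Z_2\qquad\text{for all }\zeta_1\in Z_1,\ \zeta_2\in Z_2.$$
The three sets are therefore cosets of a single discrete subgroup $\Gamma$ of $\mathbb C$, which is invariant under conjugation.

Since $2i\operatorname{Im}\Gamma\subset\Gamma$, the group $\operatorname{Im}\Gamma$ is discrete. It contains $2\operatorname{Im}\zeta_1\ne0$, so it equals $\gamma\mathbb Z$ for some $\gamma>0$. Each $\operatorname{Im}Z_j$ is a symmetric coset of $\gamma\mathbb Z$ that omits zero, and so equals $\gamma/2+\gamma\mathbb Z$. This contradicts $Z_1+Z_2=Z_3$.

**Step 4: Conclusion.** If exactly two directions occur, then $\mathcal C$ is the line through $[a_1a_1^\intercal]$ and $[a_2a_2^\intercal]$. Hence $G$ is diagonal in the coordinates $(a_1\cdot\theta,a_2\cdot\theta)$, and $T$ splits.

If at most one direction occurs, choose real coordinates in which every line of zeros has the form $\{x=\zeta\}$. For real $x$, the function $\tau(x,\cdot)$ has finite order and no zeros. By Hadamard's theorem it is the exponential of a polynomial. Marcinkiewicz's theorem states that the characteristic function of a probability law can have this form only if the degree is at most two (see Lukacs, 1970). Hence
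$$\psi(x,y)=\alpha(x)+\beta(x)y+\tfrac12\gamma(x)y^2,\qquad\gamma>0.$$
Since $\det G>0$ for all $y$, we have $\gamma\gamma''\ge2(\gamma')^2$. So $1/\gamma$ is positive and concave on $\mathbb R$, and $\gamma$ is constant. Positivity of $\det G$ then forces $\beta''=0$. Completing the square shows that $T$ splits.

**The cases (R.C.3) and (R.C.4).** Under (R.C.3), let $v_j=p_je^{\theta_j}$, where $p_j$ is the ratio of the base masses of the $j$th unit vector and the origin. Under (R.C.4), let $v_j=\alpha_j/\theta_j^2$. In both cases we take $\theta_j<0$. Put $H=\operatorname{diag}(v_1,\dots,v_d)$ and
$$\Omega_\delta=\{\theta:\ v_j<\delta\ \text{ and }\ \tfrac14<v_i/v_j<4\ \text{ for all }i,j\}.$$
For small $\delta$ we have $\Omega_\delta\subset\Theta$. We claim that, uniformly on $\Omega_\delta$ as $\delta\to0$,
$$H^{-1/2}GH^{-1/2}\to I_{d\times d},\qquad\frac{H^{-1/2}(\partial_jG)H^{-1/2}}{\partial_j\log v_j}\to e_je_j^\intercal, \tag{2.10}$$
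where $e_j$ is the $j$th unit vector.

Under (R.C.3), this follows by differentiating the convergent power series of $\psi$ in $e^{\theta_1},\dots,e^{\theta_d}$, whose linear part is $\sum_jv_j$. Under (R.C.4), the $|\theta_j|$ are comparable, and values of $T$ outside a fixed neighbourhood of the origin make an exponentially small contribution to all moments. Dominated convergence then shows that the variables $|\theta_j|T_j$ converge, with all moments, to independent gamma variables with shapes $\alpha_j$. Their second and third cumulants give (2.10).

Fix $\delta$ so small that, on $\Omega_\delta$, the matrices $\partial_jG$ are linearly independent and $0.9<G_{jj}/v_j<1.1$. The matrices $G^{-1/2}(\partial_jG)G^{-1/2}$ are symmetric and commute, so they are simultaneously diagonal in an orthonormal basis. As there are $d$ of them and they are independent, their span contains the identity. Hence there is a unique smooth vector field $\mathbf e$ on $\Omega_\delta$ with
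$$\partial_{\mathbf e}G=G.$$
This is the unit of the product $u\circ v=A_uv$, a device from the theory of Frobenius manifolds (Dubrovin, 1996).

Along the flow of $-\mathbf e$, we have $G(\theta(s))=e^{-s}G(\theta(0))$. While the flow remains in $\Omega_\delta$, it follows that
$$\frac9{11}\le\frac{e^sv_j(\theta(s))}{v_j(\theta(0))}\le\frac{11}9.$$
Start at any point where all $v_j<\delta/2$ and all $v_i/v_j<2$. On bounded time intervals, these inequalities confine the flow to a compact subset of $\Omega_\delta$. It therefore exists for all $s\ge0$, and every $v_j$ tends to zero.

The correlations $G_{ij}/\sqrt{G_{ii}G_{jj}}$, $i\ne j$, are constant along the flow and tend to zero by (2.10). So they vanish at the starting point. Thus $G$ is diagonal on an open set, and hence on $\Theta$. The components of $T$ are independent. $\square$

## 3 Log-linear and regression models

If $T$ takes finitely many values and $LT$ has independent components, then the convex hull of the values of $T$ is a parallelepiped. For many standard models, Theorem 2.1 therefore settles the existence problem without any calculation of the information matrix.

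**Corollary 3.1.**

*(a) Consider a hierarchical log-linear model for a complete contingency table, with all main effects and multinomial sampling. It admits a stabilising transformation if and only if every variable is binary and there are no interaction terms.*

*(b) The Ising model on a finite simple graph, with one parameter for each edge and no external field, admits a stabilising transformation if and only if the graph is a forest.*

*(c) Consider $n$ replications of a logistic regression whose covariate vectors $x_1,\dots,x_N$ span $\mathbb R^d$. It admits a stabilising transformation if and only if these vectors lie on $d$ lines through the origin. With an intercept, this means that the model is saturated.*

**Remark 3.2.** Poisson sampling behaves differently. Let $N_0,N_1,N_2$ be independent Poisson variables, where $N_j$ has mean $e^{x+jy}$. Then
$$T=(N_0+N_1+N_2,\ N_1+2N_2),\qquad\psi(x,y)=e^x\phi(y),\qquad\phi(y)=1+e^y+e^{2y}.$$
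With
$$r=2\sqrt{e^x\phi(y)},\qquad\omega=\frac12\int_0^y\sqrt{(\log\phi)''(s)}\,\mathrm ds,$$
the information metric is $\mathrm dr^2+r^2\mathrm d\omega^2$. So $q=(r\cos\omega,r\sin\omega)$ is stabilising. This is an instance of the known flatness of two-dimensional cones; compare Totaro (2004).

However, $T$ does not split. The matrices
$$I(x,y)=\sum_{j=0}^2e^{x+jy}\begin{pmatrix}1&j\\ j&j^2\end{pmatrix}$$
span a three-dimensional space, so no fixed basis makes them all diagonal.

In this example $\mathbb E\exp\{c|T|\log(1+|T|)\}<\infty$ for some $c>0$. Hence $|T|^{1+\delta}$ in (R.C.2) cannot be replaced by $c|T|\log(1+|T|)$. The value $(0,1)$ has probability zero, so the requirement on the unit vectors in (R.C.3) cannot be dropped either.

*Proof of Corollary 3.1.* In each case the stated condition makes the components of $T$ independent after a linear change of coordinates, which proves sufficiency. Conversely, suppose that a stabilising transformation exists. By Theorem 2.1, the convex hull $P$ of the values of $T$ is a $d$-dimensional parallelepiped.

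(a) We may take $T$ to be a vector of indicators, so distinct cells give distinct vertices of $P$. Fixing the levels of all but one variable defines a face of $P$. This face is a simplex with one vertex for each level of the remaining variable. A parallelepiped has no triangular face, so all the variables are binary. If there are $p$ of them, counting vertices gives $2^p=2^d$. The main effects thus account for all $d$ parameters.

(b) Suppose that the graph has $p$ vertices, $d$ edges and $k$ connected components. The vector of products of spins along the edges takes $2^{p-k}$ values in $\{-1,1\}^d$, each of which is a vertex of $P$. Hence $d=p-k$, and the graph is a forest.

(c) Here $P$ is the Minkowski sum of the segments $[0,x_j]$, so it has an edge parallel to each nonzero $x_j$. A parallelepiped has only $d$ edge directions. $\square$
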